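\documentclass[10pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumitem}
\setlist{nosep}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\boldsymbol{e}}

\title{All Periods from One Tetrahedron: A Short Proof for Heterogeneous\\
Hegselmann--Krause Dynamics with Non-Euclidean $\ell_q$ Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Proskurnikov and Zabarianska: in dimension $d\ge3$, under an
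$\ell_q$ norm with $q\in[1,\infty]\setminus\{2\}$, five Hegselmann--Krause agents with suitable
confidence radii can cycle with any minimal period $m\ge2$. Four agents rest at the vertices of an
explicit tetrahedron that depends only on $q$, and the orbit of the fifth is given by one formula.
The proof is self-contained and needs no large parameter or asymptotic expansion. It also shows
that, for each of these norms, one choice of positive radii admits all periods at once, from
different initial opinions. Separately, using known results on Fermat--Torricelli points, we confirm
the conjecture of the same authors that their escape criterion can be met, for $d\ge3$, under every
norm not induced by an inner product.
\end{abstract}

\section{Introduction}

In the Hegselmann--Krause (HK) model~\cite{HK}, the members of a group repeatedly replace their
opinions by the mean of the opinions that they find close enough. Agent $i$ holds an opinion
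$x_i(t)\in\R^d$ and has a confidence radius $\rho_i>0$. Given a norm $\|\cdot\|$ on $\R^d$, the
opinions evolve by
\begin{equation}\label{eq:hk}
 N_i(t)=\{j:\|x_j(t)-x_i(t)\|\le\rho_i\},\qquad
 x_i(t+1)=\frac{1}{|N_i(t)|}\sum_{j\in N_i(t)}x_j(t),\qquad i=1,\ldots,n.
\end{equation}
We say that $i$ \emph{trusts} the agents in $N_i(t)$. The confidence inequalities are \emph{strict}
along a trajectory if $\|x_j(t)-x_i(t)\|\ne\rho_i$ for all $i,j,t$.

When the radii are equal, every trajectory stops after finitely many steps~\cite{PT}. Convergence
for unequal radii was conjectured by Lorenz~\cite{Lorenz} and by Mirtabatabaei and Bullo~\cite{MB}.
Chazelle and Wang~\cite{CW} proved it for the Euclidean norm when each agent either has one common
radius or never moves. Etesami and Touri~\cite{ET1} refuted the conjecture by a scalar orbit of
period ten with six agents. They also excluded period two on the line, and later found a scalar orbit
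of period three with ten agents~\cite{ET2}.

Proskurnikov and Zabarianska~\cite[Theorem~8]{PZ} showed that five agents realize every period
$m\ge2$ if $d\ge3$ and the norm is $\ell_q$ with $q\ne2$. They also proved that fewer agents have no
nonconstant cycles. In their construction one agent moves on a line among four stationary
``anchors'', and trusts either all of them or just one. They first derive a sufficient condition for
such a cycle, the \emph{escape criterion}. Given $m$ and $q$, they then send three anchors far away
and verify the criterion by an asymptotic expansion of the norm.

In this work, we prove their theorem without either of these steps. We keep the symmetric
arrangement and the two confidence neighborhoods of~\cite{PZ}. The new ingredient is to put one
anchor at \emph{the point of the line nearest to the other three}. The distance to those three then
grows along the whole ray on which the fifth agent moves. Its radius therefore acts as a threshold
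that can be placed anywhere on this ray, and the same anchors serve for all periods. We also use
different cycles, which stay uniformly away from the anchors. As a result, all periods coexist for
fixed radii, whereas~\cite[Corollary~10]{PZ} gives any finite number of them.

The rest of the paper proceeds from examples to the general case. Section~\ref{sec:examples} shows
the cycle of period three in two norms. Section~\ref{sec:anchors} defines the anchors, and
Section~\ref{sec:main} proves the theorem; these two sections use no outside results.
Section~\ref{sec:discussion} relates the proof to earlier work and, by a separate argument, settles
the conjecture of~\cite{PZ} on general norms. Section~\ref{sec:conclusion} sums up.

\section{Two Examples of Period Three}\label{sec:examples}

Throughout, $\ee:=(1,1,1)$.

\begin{example}[The $\ell_1$ norm]\label{ex:one}
Place four agents with radius $1$ at
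\[
 x_1=0,\quad x_2=(49,0,0),\quad x_3=(0,49,0),\quad x_4=(0,0,49),
\]
and let $\rho_5=121/2$. For $6\le h\le12$, the point $h\ee$ is at distance $3h<\rho_5$ from $x_1$ and
at distance $49+h$ from $x_2,x_3,x_4$. Hence the first four agents do not react to a fifth agent at
$h\ee$, which updates $h$ to $(h+49)/5$ if $h<23/2$ and to $h/2$ if $h>23/2$. This gives the cycle
\begin{equation}\label{eq:three}
 \boxed{6\ee\ \longmapsto\ 11\ee\ \longmapsto\ 12\ee\ \longmapsto\ 6\ee}.
\end{equation}
\end{example}

\begin{example}[The $\ell_\infty$ norm]\label{ex:inf}
Keep the radii and take
\[
 x_1=0,\quad x_2=(-49,49,49),\quad x_3=(49,-49,49),\quad x_4=(49,49,-49).
\]
The anchors still sum to $49\ee$, and their distances from $h\ee$ are now $h$ and $49+h$.
So~\eqref{eq:three} is again an orbit.
\end{example}

In both examples, a step from $x_1$ toward the barycenter of the anchors leads \emph{away} from each
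of $x_2,x_3,x_4$. We now arrange this for every $q\ne2$.

\section{A Fixed Tetrahedron of Anchors}\label{sec:anchors}

Equip $\R^3$ with the $\ell_q$ norm, where $q\in[1,\infty]\setminus\{2\}$. Put $s=2^{-1/(q-1)}$, with
the limiting values $s=0$ for $q=1$ and $s=1$ for $q=\infty$. The anchors are
\begin{equation}\label{eq:anchors}
 x_1=0,\qquad x_2=(1,-s,-s),\qquad x_3=(-s,1,-s),\qquad x_4=(-s,-s,1).
\end{equation}
Any two of them differ by at least $1$ in some coordinate, so their mutual distances are at
least~$1$. Their barycenter satisfies
\[
 b=\frac{1-2s}{4}\,\ee,\qquad 0<\|b\|<1,
\]
because $0\le s\le1$, and $s=1/2$ only for $q=2$. By symmetry, a point $ub$ with $u\ge0$ has the same
distance
\[
 f(u):=\|x_2-ub\|
\]
from each of $x_2,x_3,x_4$. Note that $f(0)\ge1$.

\begin{lemma}[Monotone distance]\label{lem:monotone}
The function $f$ is strictly increasing on $[0,\infty)$.
\end{lemma}
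\begin{proof}
It suffices to check that $\|x_2-h\ee\|$ grows strictly as $h$ moves away from $0$ in either
direction. This is clear for $q=1$ and $q=\infty$, where it equals $|1-h|+2|h|$ and $1+|h|$,
respectively. For $1<q<\infty$, its $q$th power $|1-h|^q+2|s+h|^q$ is strictly convex and has
derivative $q(2s^{q-1}-1)=0$ at $h=0$.
\end{proof}

\section{Every period from the same anchors}\label{sec:main}

The following is the main theorem of~\cite{PZ}.

\begin{theorem}[Cycles of arbitrary period]\label{thm:main}
For all $d\ge3$, $q\in[1,\infty]\setminus\{2\}$ and integers $m\ge2$, there are radii
$\rho_1=\cdots=\rho_4>0$ and $\rho_5>0$ for which the five-agent model~\eqref{eq:hk} in $\R^d$ with
the $\ell_q$ norm has a trajectory of minimal period $m$. On this trajectory agents $1,\ldots,4$ never
move, agent~$5$ stays on a segment in the convex hull of their opinions, and the confidence
inequalities are strict.
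\end{theorem}
\begin{proof}
We work in the first three coordinates and place agents $1,\ldots,4$ at~\eqref{eq:anchors}. The numbers
\[
 u_k=1-\frac{5^{-k}}{2-5^{1-m}},\qquad k=0,\ldots,m-1,
\]
satisfy
\begin{equation}\label{eq:u}
 \frac49\le u_0<\cdots<u_{m-1}<1,\qquad
 \frac{u_k+4}{5}=u_{k+1}\quad(k\le m-2),\qquad \frac{u_{m-1}}2=u_0 .
\end{equation}
Start agent $5$ at $u_0b$. Using Lemma~\ref{lem:monotone}, choose radii with
\begin{equation}\label{eq:radii}
 0<\rho_1=\cdots=\rho_4\le\tfrac13\|b\|,\qquad f(u_{m-2})<\rho_5<f(u_{m-1}).
\end{equation}

Suppose that the anchors are in place and $x_5=u_kb$. Then $\|x_5-x_1\|\ge\frac49\|b\|>\rho_1$, and
all other pairs of agents are at distance at least $1>\rho_1$. So each anchor trusts only itself and
stays in place.

Agent $5$ trusts $x_1$, since $\|u_kb\|<1\le f(0)<\rho_5$. If $k\le m-2$, then $f(u_k)<\rho_5$, so it
trusts everyone and moves to $(u_kb+4b)/5=u_{k+1}b$. If $k=m-1$, then $f(u_k)>\rho_5$, so it trusts
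only itself and $x_1$, and moves to $u_{m-1}b/2=u_0b$.

Thus agent $5$ cycles through $m$ distinct points of the segment from the anchor $x_1$ to the
barycenter $b$, and every comparison of a distance with a radius is strict.
\end{proof}

Examples~\ref{ex:one} and~\ref{ex:inf} are the case $m=3$, with the opinions multiplied by $49$ and
$-49$, respectively. Since the bound on $\rho_1$ in~\eqref{eq:radii} does not involve $m$, the proof
also gives a stronger statement.

\begin{corollary}[Coexistence of all periods]\label{cor:all}
Let $d\ge3$ and $q\in[1,\infty]\setminus\{2\}$. There is $\varepsilon>0$, depending only on $q$, such
that the model~\eqref{eq:hk} with the $\ell_q$ norm and the radii
$\rho_1=\cdots=\rho_4=\varepsilon$, $\rho_5=1$ has a trajectory as in Theorem~\ref{thm:main} for every
$m\ge2$. The same radii work for each norm $\|Tx\|_q$ with $T\in\R^{d\times d}$ invertible.
\end{corollary}
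\begin{proof}
Put $\varepsilon=\|b\|/(3f(1))$. For every $m$ we have $\rho_5<f(1)$, so~\eqref{eq:radii} allows
$\rho_1=\varepsilon\rho_5$. Now divide all opinions and radii by $\rho_5$. For the norm $\|Tx\|_q$,
also apply $T^{-1}$ to all opinions.
\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}

\subsection{Connection with earlier constructions}

The use of three anchors with permuted coordinates and a fourth on the diagonal is due to~\cite{PZ}.
For $q=1$, the tetrahedron~\eqref{eq:anchors} is the coordinate simplex that appears, up to scale,
in~\cite[Example~1 and Section~6.3]{PZ}. For general $q$, that paper fixes the orbit first and then
fits the anchors to it, which is where the large parameter enters. Here the anchors come first, and
Lemma~\ref{lem:monotone} decides all comparisons with $x_2,x_3,x_4$ for all periods together. The
lemma implies that $x_2,x_3,x_4$ are orthogonal to $\ee$ in the sense of Birkhoff and James, although
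their sum is a nonzero multiple of $\ee$. The failure of additivity of this orthogonality in
non-Euclidean spaces of dimension at least three is classical~\cite{James}.

The cycles~\eqref{eq:u} belong to a scalar map with the branches $u\mapsto(u+4)/5$ and $u\mapsto u/2$.
They are the simplest members of the well-known period-adding family of such maps~\cite{GAK}. The
cycles of~\cite{PZ} use the first branch once and the second $m-1$ times. They come within
$2^{1-m}\rho_5$ of an anchor, so the radius that isolates this anchor shrinks to zero relative to
$\rho_5$. Our cycles exchange the roles of the branches, and this is what yields
Corollary~\ref{cor:all}.

\subsection{General non-Euclidean norms}

The escape criterion for the period $m$ asks for $r>0$ and vectors $v\ne0,w_1,w_2,w_3$ such that
\begin{equation}\label{eq:escape}
 \|w_i\|<r<\|w_i-v\|\quad(i=1,2,3),\qquad w_1+w_2+w_3=(5\cdot2^{m-1}-4)\,v .
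\end{equation}
It is conjectured in~\cite[Section~6.3]{PZ} that, for $d\ge3$, only inner product norms fail it. We
prove this next. The argument plays no part in the proof of Theorem~\ref{thm:main} and, unlike that
proof, rests on published results. In a real normed space $Y$, a \emph{Fermat--Torricelli point} of
$y_1,y_2,y_3$ is a point that minimizes the sum of the distances to them. We need the following facts.
\begin{enumerate}[label=(\roman*)]
\item If $\dim Y\ge3$ and the norm is not induced by an inner product, then some triple has no
Fermat--Torricelli point in its convex hull (Ben\'itez, Fern\'andez and Soriano~\cite{BFS}; see
also~\cite{Pakhrou}).
\item If $\dim Y=2$, then every triple has a Fermat--Torricelli point in its convex hull (Wendell and
Hurter~\cite{WH}).
\item If $P,Q$ are nonempty finite-dimensional convex sets, $Q$ is compact, and $L(y,w)$ is affine in
each variable, then $\inf_{y\in P}\max_{w\in Q}L=\max_{w\in Q}\inf_{y\in P}L$ (the minimax
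theorem~\cite{Sion}).
\end{enumerate}

\begin{proposition}[Escape under general norms]\label{prop:general}
Let $d\ge3$, and let $\|\cdot\|$ be a norm on $\R^d$ that is not induced by an inner product.
Then~\eqref{eq:escape} can be satisfied for every integer $m\ge2$.
\end{proposition}
\begin{proof}
Some pair of vectors violates the parallelogram law. Passing to a three-dimensional subspace that
contains them, we may assume $d=3$. Let $B$ be the closed unit ball. The dual norm
$\|y\|_*=\max_{w\in B}\langle y,w\rangle$ is not induced by an inner product either. Take a triple
$y_1,y_2,y_3$ as in~(i) for the dual norm, and translate it into a two-dimensional subspace $P$. Put
\[
 \Phi(y)=\sum_{i=1}^3\|y_i-y\|_*=\max_{w_1,w_2,w_3\in B}\ \sum_{i=1}^3\langle y_i-y,w_i\rangle,
 \qquad \mu=\min_P\Phi .
\]
By~(ii), the value $\mu$ is attained in the convex hull of the triple. Hence $\mu>\min_{\R^3}\Phi$.

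The infimum of $\sum_i\langle y_i-y,w_i\rangle$ over $y\in P$ equals $\sum_i\langle y_i,w_i\rangle$ if
$\sum_iw_i\in P^\perp$, and $-\infty$ otherwise. So, by~(iii), the compact set
\[
 W=\Bigl\{(w_1,w_2,w_3)\in B^3:\ \sum\nolimits_iw_i\in P^\perp,\
 \sum\nolimits_i\langle y_i,w_i\rangle=\mu\Bigr\}
\]
is nonempty. Choose a triple in $W$ whose sum $g$ has the least norm. Then $g\ne0$, since otherwise
$\Phi(y)\ge\sum_i\langle y_i-y,w_i\rangle=\mu$ for all $y\in\R^3$.

Let $v=g/(5\cdot2^{m-1}-4)\in P^\perp$. Replacing one $w_i$ by $w_i-v$ keeps the sum in $P^\perp$,
leaves $\langle y_i,w_i\rangle$ unchanged, and shortens the sum. By minimality, $w_i-v\notin B$.
Therefore~\eqref{eq:escape} holds for any $r$ with $1<r<\min_i\|w_i-v\|$.
\end{proof}

Together with~\cite[Proposition~4 and Corollary~5]{PZ}, which turn~\eqref{eq:escape} into a
trajectory, this extends the conclusion of Theorem~\ref{thm:main} to all norms covered by
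Proposition~\ref{prop:general}.

\subsection{Open problems}

\paragraph{Coexistence under general norms.}
Proposition~\ref{prop:general} produces the cycles of~\cite{PZ} rather than the cycles~\eqref{eq:u}. We
do not know whether, for $d\ge3$, all periods coexist for fixed positive radii under every norm not
induced by an inner product.

\paragraph{Low dimensions and the Euclidean norm.}
Our arguments do not address the questions of~\cite{PZ} on five-agent cycles for $d\le2$ or under the
Euclidean norm.

\section{Conclusion}\label{sec:conclusion}

For $d\ge3$ and each $\ell_q$ norm with $q\ne2$, five-agent cycles of all periods come from a single
tetrahedron, in which the ray from one vertex through the barycenter recedes from the other three
vertices. Once this is checked, the period is selected by the radius of the moving agent and its
starting point.

\section{Declaration of AI-Assisted Tools}

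This manuscript, including its proofs, was written by Claude (Anthropic).

\end{document}
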